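# A VALUE-FREE ALGORITHM WITH TIGHT GRADIENT COMPLEXITY FOR STOCHASTIC MULTI-OBJECTIVE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether preference-guided multi-objective bilevel optimization needs function values. Smooth Tchebycheff methods, including fully first-order ones, query noisy objective values to form their weights. We propose `VFSMO`, which queries gradients only, and prove matching lower bounds. Suppose the reference point is specified relative to the initial objective values and each sample can be used at most $K\ge2$ times. Then reaching gradient norm $\varepsilon$ at temperature $\tau$ takes
$$\Theta\Big(\tau^{-2}\varepsilon^{-4}\big/\sqrt{\min\{K,\varepsilon^{-4/3}\}}\Big)$$
upper-level gradient evaluations, whereas $\mathcal O(\tau^{-2}\varepsilon^{-3})$ calls suffice when values are available. The optimal value-free exponent is therefore $10/3$. Attaining it requires evaluating a single sample at order $\varepsilon^{-4/3}$ points, and every two-point variance reduction scheme is limited to exponent $4$. The lower bound holds for two convex objectives of two variables. With exact gradients, we obtain tight bounds that separate deterministic from randomized algorithms.

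## 1 INTRODUCTION

Multi-objective bilevel problems arise when a shared representation or a shared set of hyperparameters must serve several tasks, each of which trains its own model (Ye et al., 2024; Gu et al., 2023). They take the form
$$\min_{x\in\mathbb R^{d_x}}\ (\phi_1(x),\dots,\phi_m(x)),\qquad \phi_i(x)=f_i(x,y_i^*(x)),\quad y_i^*(x)=\arg\min_y g_i(x,y),\tag{P}$$
with $g_i$ strongly convex in $y$. A user selects a trade-off through a preference vector $w$ in the probability simplex, a reference point $r$, and a temperature $\tau$. These define the smooth Tchebycheff objective (Lin et al., 2024):
$$\Phi(x)=\tau\log\sum_{i=1}^m e^{w_i(\phi_i(x)-r_i)/\tau},\qquad \nabla\Phi(x)=\sum_{i=1}^m p_i(x)w_i\nabla\phi_i(x),\tag{1}$$
where $p(x)$ is the softmax of the exponents.

The fully first-order method `FOSMO` (Anonymous, 2026) reaches $\mathbb E\|\nabla\Phi\|^2\le\varepsilon^2$ in $\widetilde{\mathcal O}(\varepsilon^{-5})$ iterations. However, three of its six recursive estimators track function values, because $p(x)$ depends on them. Single-objective fully first-order methods use no such information. This raises a natural question: *what does it cost to follow a preference from gradients alone?*

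Values can be recovered by integrating gradients, but two obstacles appear. **a) Accumulated noise.** The iterates may travel a distance of order $1/\varepsilon$, and the weights require values to accuracy $\tau\varepsilon$. Integrating with fresh samples therefore costs order $\tau^{-2}\varepsilon^{-4}$. **b) Adaptivity.** The noise of one frozen sample telescopes along a path. Yet a batch frozen for the whole run influences the path, and pointwise variance bounds then cease to apply.

We address both by freezing samples only along chords between past iterates, and by arranging the chords in a binary tree. Our contributions, summarized in Table 1, are the following.

- We propose `VFSMO`, which works under the assumptions of `FOSMO` and never queries a value. At fixed $\tau$, it uses $\mathcal O(m\varepsilon^{-4})$ gradients in total and, with enough reuse, only $\mathcal O(m\varepsilon^{-10/3})$ upper-level gradients.
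- We prove that its upper-level complexity is optimal jointly in $\varepsilon$, $\tau$ and the reuse limit $K$. In particular, reusing samples more often lowers the total number of evaluations by a polynomial factor.
- We show that a variance bound on the *unobserved* values changes the optimal exponent. We also settle the noiseless case, where randomization changes the exponent.

**Table 1:** Upper-level oracle complexity for two objectives. The upper bounds hold for every $m$ and $w$ with an additional factor $m$.

| Oracle | Complexity | Result |
|---|---|---|
| Noisy values and gradients, $K=2$ | $\mathcal O(\tau^{-2}\varepsilon^{-3})$ | Corollary 1 |
| Noisy gradients, $2\le K\le\varepsilon^{-4/3}$ | $\Theta(\tau^{-2}\varepsilon^{-4}K^{-1/2})$ | Theorems 1, 2 |
| Noisy gradients, $K\ge\varepsilon^{-4/3}$ | $\Theta(\tau^{-2}\varepsilon^{-10/3})$ | Theorems 1, 2 |
| Noisy gradients, any $K\ge2$, no bound on value variance | $\Theta(\tau^{-2}\varepsilon^{-4})$ | Corollary 2 |
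| Exact gradients, deterministic algorithms | $\Theta(\tau^{-1}\varepsilon^{-3})$ | Theorem 3 |
| Exact gradients, randomized algorithms | $\Theta(\tau^{-2/3}\varepsilon^{-2})$ | Theorem 3 |

## 2 RELATED WORK

**First-Order Bilevel Optimization.** Kwon et al. (2023) introduced a fully first-order stochastic method for one objective. With smooth samples, Kwon et al. (2024) and Gu et al. (2026) obtain exponent $4$. Without sample smoothness, the optimal exponent is $6$ (Pan & Yang, 2026). Our hypergradient routine combines the shared-sample differences of Kwon et al. (2024) with the finite-difference adjoint of Yang et al. (2023), and we claim no novelty for it.

**Multi-Objective Bilevel Optimization.** Gu et al. (2023) treat a min–max formulation, Ye et al. (2024) aggregate gradients without a prescribed preference, and Zhang et al. (2025) use Tchebycheff scalarization with hypergradients. The closest work is Anonymous (2026), whose assumptions and stationarity measure we adopt. When values are observed, (1) is a compositional objective, for which exponent $3$ is known in the single-level case (Zhang & Xiao, 2019). We know of no earlier complexity bounds for (1) without values.

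**Function Values, Sample Reuse, and Quadrature.** For one objective in high dimension, values do not improve the optimal stochastic rate, and two evaluations per sample are as good as any larger number (Fang et al., 2018; Arjevani et al., 2023). Both statements fail for (1). In dimension one with exact gradients, Chewi et al. (2023) showed that values and randomization can help. Our estimator draws on stratified quadrature (Haber, 1966), common random numbers (Glasserman & Yao, 1992), and tree aggregation from private counting (Dwork et al., 2010). The hard integrands in Theorem 3 are those of Bakhvalov (1959). The main new ingredient is the sharp trade-off between reuse and accuracy in Lemma 1 and Theorem 2.

## 3 PRELIMINARIES

Gradients are unchanged when a constant is added to $f_i$, whereas the stationary points of $\Phi$ move. Some calibration is therefore unavoidable. We assume that the algorithm receives the $m$ offsets
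$$c_i:=\phi_i(x_0)-r_i .$$
For example, $c=0$ means that progress is measured against the initial model, in which case no objective value is ever known.

**Definition 1** ($\varepsilon$-stationarity). *A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$.*

The tolerance $\epsilon$ of Anonymous (2026) bounds a squared norm, so it corresponds to $\varepsilon^2$. We next specify what an algorithm can observe.

**Definition 2** (Value-free oracle with reuse $K$). *A call names one of the functions $f_i,g_i$, a point $(x,y)$, and either a fresh sample or a previously drawn one. It returns the gradient of that sample function at that point, and nothing else. Each sample may appear in at most $K\in\{2,3,\dots,\infty\}$ calls. Calls may be chosen adaptively and at random.*

STORM (Cutkosky & Orabona, 2019) and SPIDER (Fang et al., 2018) use $K=2$.

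**Definition 3** (Oracle complexity). *The upper-level complexity is the least $N$ such that some algorithm, on every admissible instance, returns an $\varepsilon$-stationary point using at most $N$ calls to the $f_i$ in expectation. Every call counts, including those that reuse a sample. The total complexity also counts calls to the $g_i$.*

## 4 ALGORITHM AND ANALYSIS

This section describes `VFSMO` and states the upper and lower bounds. Complete proofs are in Appendices B and C. The constants $L,\mu,\sigma,\nu$ are those of Assumptions 1–3 below, and $\kappa:=L/\mu$.

### 4.1 ALGORITHM

Let $\eta:=\tau\varepsilon$, and let $T$ be the least power of two with $T\ge2/(\varepsilon\eta)$. For each objective, a variable $z_i^t$ follows $y_i^*(x_t)$. Write $P_i^t:=(x_t,z_i^t)$. We estimate $\nabla f_i(P_i^t)$ by $\hat h_{i,f}^t$ and $\nabla_yg_i(P_i^t)$ by $\hat h_{i,z}^t$. Both follow the STORM recursion
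$$\hat h^t=\bar h(P_i^t)+(1-\eta)\big[\hat h^{t-1}-\bar h(P_i^{t-1})\big],\tag{2}$$
where $\bar h$ averages the relevant gradient over one fresh batch of size $B_0:=\lceil2(\sigma^2+16L^2\kappa^4)/\eta\rceil$.

To estimate $\nabla\phi_i(x_t)$, split $\hat h_{i,f}^t=(q_x,q_y)$, replace $q_y$ by its projection onto the ball of radius $L$, and set
$$D(v;\zeta)=(D_x,D_y)(v;\zeta):=\varepsilon^{-1}\big[\nabla g_i(x_t,z_i^t+\varepsilon v;\zeta)-\nabla g_i(x_t,z_i^t;\zeta)\big].$$
Run $n_0:=\lceil\varepsilon^{-2}\rceil$ steps of projected SGD on $\{\|v\|\le\kappa\}$, with directions $q_y+D_y(v;\zeta)$ and $j$-th step size $1/(\mu j)$. With the last iterate $v$ and fresh samples, set
$$\hat h_{i,x}^t:=q_x+\frac1{n_0}\sum_{j=1}^{n_0}D_x(v;\zeta_j).\tag{3}$$

It remains to replace the value queries. Consider a segment from $P$ to $P'$ with length $\ell>0$ and unit direction $e$. Split it into $J$ equal blocks, and split each block into $k$ cells of length $\delta=\ell/(Jk)$. Draw one fresh sample $\xi_j$ per *block* and one uniform point $U_{jl}$ per *cell*, all independently, and form
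$$\delta\sum_{j=1}^J\sum_{l=1}^k\big\langle\nabla f_i(U_{jl};\xi_j),e\big\rangle.\tag{4}$$
Let $\mathrm{Inc}_i(P,P';\gamma)$ be the average of $B$ independent copies of (4), and let it be zero if $\ell=0$. For a target accuracy $\gamma\in(0,1]$, we use rule (a) if $\ell<1$ and rule (b) otherwise:

- (a) $k=B=1$ and $J=\lceil\ell+(\sigma^2+L^2)\ell^2/\gamma^2\rceil$.
- (b) $k=\min\{K,\lceil\ell^{4/3}\rceil\}$, $J=\lceil\ell k^{-3/4}\rceil$ and $B=\lceil(4\nu^2+L^2)J/\gamma^2\rceil$.

For $1\le t<T$, let $2^{v(t)}$ be the largest power of two dividing $t$, and let $t^-:=t-2^{v(t)}$. Starting from $\hat F_i^0=c_i$, we estimate $\phi_i(x_t)-r_i$ by
$$\hat F_i^t=\hat F_i^{t^-}+\mathrm{Inc}_i\big(P_i^{t^-},P_i^t;\gamma_t\big),\qquad\gamma_t:=\eta\,\big(2^{v(t)}/T\big)^{1/12}.\tag{5}$$
Both endpoints of a chord are determined before its samples are drawn, which removes the adaptivity problem.

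**Algorithm 1** The `VFSMO` Method

1. **Input:** $x_0$, $y_i^0$, offsets $c_i$, preference $w$, and parameters $\tau,\varepsilon,K$.
2. For each $i$, run projected SGD from $y_i^0$ to obtain $z_i^0$ with $\mathbb E\|z_i^0-y_i^*(x_0)\|^2\le\eta^2$. Initialize $\hat h_{i,f}^0,\hat h_{i,z}^0$ with batches of size $\lceil\sigma^2/\eta^2\rceil$.
3. **For** $t=0,\dots,T-1$:
   - If $t\ge1$, apply (2) and (5) for each $i$.
   - If $\lceil1/\tau\rceil$ divides $t$, compute each $\hat h_{i,x}^t$ by (3). Otherwise keep its previous value.
   - Set $\hat p^t=\mathrm{softmax}\big((w_i\hat F_i^t/\tau)_i\big)$ and $\hat h_x^t=\sum_i\hat p_i^tw_i\hat h_{i,x}^t$.
   - Set $z_i^{t+1}=z_i^t-\hat h_{i,z}^t/L$ and $x_{t+1}=x_t-\eta\,\hat h_x^t/\|\hat h_x^t\|$, with $0/0=0$.
4. **Return** $\hat x$, drawn uniformly from the $T/2$ iterates with the smallest $\|\hat h_x^t\|$.

### 4.2 MAIN RESULTS

We use the assumptions of Anonymous (2026), with one constant $L$ for all Lipschitz bounds. Since the constants are only bounds, we take $L\ge4$, $\mu\le1$, $\sigma,\nu\ge1$ and $\Delta\ge3$.

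**Assumption 1** (Upper-level functions). *Each $f_i$ is $L$-smooth, $\|\nabla_yf_i\|\le L$, and $\|\nabla\phi_i\|\le L$. Moreover, $\Phi(x_0)-\inf\Phi\le\Delta$.*

**Assumption 2** (Lower-level functions). *Each $g_i$ is $L$-smooth, has an $L$-Lipschitz Hessian, and is $\mu$-strongly convex in $y$. Moreover, $\|y_i^0-y_i^*(x_0)\|\le D_0$.*

**Assumption 3** (Sample functions). *The functions $f_i(\cdot;\xi)$ and $g_i(\cdot;\zeta)$ are $L$-smooth. At every point, their gradients are unbiased with variance at most $\sigma^2$, and the value $f_i(\cdot;\xi)$ is unbiased with variance at most $\nu^2$.*

The last condition concerns values that the algorithm never sees. Throughout, $\tau,\varepsilon\in(0,1]$, and $C$ and all hidden constants depend only on $(L,\mu,\sigma,\nu,\Delta,D_0)$. Define
$$\mathcal N:=\frac{\tau^{-2}\varepsilon^{-4}}{\sqrt{\min\{K,\varepsilon^{-4/3}\}}}.$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses the value-free oracle with reuse $K$ and satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\varepsilon^2$. In expectation, it makes $\mathcal O(m\mathcal N)$ upper-level calls and $\mathcal O(m\varepsilon^{-4}+m\tau^{-2}\varepsilon^{-3})$ lower-level calls.*

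Dividing $\varepsilon$ by a constant gives an $\varepsilon$-stationary point at the same order of cost. The following corollary provides two points of comparison.

**Corollary 1.** *(i) Fix $\tau$ and $c_w>0$, and suppose $w_i\ge c_w/m$ for all $i$. Then $\mathcal O(m^5\epsilon^{-2})$ value-free calls in total, with $K=2$, give $\mathbb E\min_\omega\|\sum_i\omega_i\nabla\phi_i(\hat x)\|^2\le\epsilon$, where $\omega$ ranges over the simplex. (ii) If calls to $f_i$ also return the sample value, the upper-level complexity with $K=2$ is $\mathcal O(m\tau^{-2}\varepsilon^{-3})$.*

Part (i) improves on the $\widetilde{\mathcal O}(m^6\epsilon^{-5/2})$ bound for `FOSMO` while using a weaker oracle. Our second theorem shows that the rate in part (ii) is impossible without values.

**Theorem 2.** *Let $\varepsilon\le10^{-4}$, $m=2$ and $w=(\frac12,\frac12)$. For every $\tau$ and $K$, the upper-level complexity under Assumptions 1–3 with the value-free oracle is $\Omega(\mathcal N)$. This holds even if $d_x=2$, both $\phi_i$ are convex and coercive, and the lower-level problems are known.*

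Consequently, the *total* complexity is also $\Theta(\mathcal N)$ whenever $K$ is bounded or $\tau\le\varepsilon^{1/3}$. The benefit of reuse comes entirely from the bound on the hidden values.

**Corollary 2.** *In the setting of Theorem 2, remove the bound $\nu^2$ from Assumption 3. Then the upper-level and total complexities are $\Theta(\tau^{-2}\varepsilon^{-4})$ for every $K$, including $K=\infty$.*

Finally, we consider oracles without noise.

**Theorem 3.** *Let $m=2$, $w=(\frac12,\frac12)$, and let $\varepsilon$ be below an absolute constant. Under Assumptions 1 and 2, with exact gradients and no values, the upper-level complexity is $\Theta(\tau^{-1}\varepsilon^{-3})$ for deterministic algorithms and $\Theta(\tau^{-2/3}\varepsilon^{-2})$ for randomized algorithms.*

**Proof Sketch.** The upper bounds rest on two lemmas. The first prices a single chord.

**Lemma 1.** *$\mathrm{Inc}_i(P,P';\gamma)$ is unbiased for $f_i(P')-f_i(P)$ and has variance at most $\gamma^2$. It uses at most*
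$$C\big(1+\ell^{4/3}\gamma^{-2}+K^{-1/2}\ell^2\gamma^{-2}\big)$$
*calls. Rule (a) alone gives the same accuracy for every $\ell$ with $C(1+\ell^2\gamma^{-2})$ calls, and does not need the bound $\nu^2$.*

Within a block, the sampling noise telescopes to a variance of at most $4\nu^2$, while quadrature adds at most $L^2k\delta^4$. Hence $k$ evaluations cover a length $k^{3/4}$ at constant variance. The second lemma shows that all the chords together cost about as much as one chord of length $1/\varepsilon$.

**Lemma 2.** *Fix $i$ and let $\ell_t:=\|P_i^t-P_i^{t^-}\|$. For all $t<T$, $\alpha\in[\frac43,2]$ and $\beta\in[0,2]$,*
$$\mathbb E\big|\hat F_i^t-(\phi_i(x_t)-r_i)\big|^2\le C\eta^2,\qquad\mathbb E\sum_{t=1}^{T-1}\ell_t^\alpha\gamma_t^{-\beta}\le C\varepsilon^{-\alpha}\eta^{-\beta}.$$

For the lower bound, we hide a tiny slope along a valley of length of order $1/\varepsilon$. The correct trade-off at the end of the valley depends on the sign of this slope. For limited reuse, the gradient noise integrates to exactly zero over each period, which keeps the value variance bounded. However, $K$ calls expose too little of a period to exploit this cancellation.

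## 5 CONCLUSION

We determined the upper-level cost of smooth Tchebycheff bilevel optimization from gradients alone. Function values are not needed to improve on the rate of `FOSMO`, but they do carry information. Without them, the upper-level exponent rises from at most $3$ to exactly $10/3$, and to $4$ under bounded reuse. We have not optimized the dependence on $m$ or on the conditioning. Nor do we show that the $\varepsilon^{-4}$ lower-level calls are necessary when they exceed $\mathcal N$.

## A NOTATIONS

We write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. The choice of $T$ gives $2/\varepsilon\le T\eta\le4/\varepsilon$. We use two known facts.

**(F1)** Under Assumptions 1 and 2, $y_i^*$ is $\kappa$-Lipschitz, $\nabla\phi_i$ is $C$-Lipschitz, and
$$\nabla\phi_i(x)=\big(\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i\big)(x,y_i^*(x))$$
(Ghadimi & Wang, 2018, Lemmas 2.1 and 2.2).

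**(F2)** Consider a $\mu$-strongly convex function on a closed convex set, with unbiased gradients of second moment at most $G^2$. The $n$-th iterate of projected SGD with steps $1/(\mu j)$ has mean squared distance at most $4G^2/(\mu^2n)$ to the minimizer (Rakhlin et al., 2012, Lemma 1).

For the lower bounds, let $\varepsilon\le10^{-4}$ and set
$$R:=\frac1{20\varepsilon},\qquad\theta:=\frac{64\tau\varepsilon}R=1280\,\tau\varepsilon^2,\qquad H(s):=\sqrt{1+(s/R-2)^2}.$$
Call $\psi:\mathbb R\to\mathbb R$ *admissible* if $\psi(0)=0$, $|\psi'|\le\varepsilon$, and $\psi'$ is $2$-Lipschitz. Say that $\psi$ has *sign* $\varsigma\in\{\pm1\}$ if $\varsigma\psi(s)\ge64\tau\varepsilon$ for all $s\ge R$.

The instance associated with $\psi$ has $x=(s,u)\in\mathbb R^2$, $x_0=0$, $r=0$, $w=(\frac12,\frac12)$, $g_i=\frac12y^2$, $y_i^0=0$, and
$$f_1=H(s)+2\sqrt{1+u^2}+u+\psi(s),\qquad f_2=H(s)+2\sqrt{1+u^2}-u.\tag{6}$$
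Its offsets do not depend on $\psi$, so only calls to $f_1$ are informative.

## B MAIN THEORETICAL PROOF

### B.1 AUXILIARY LEMMAS

The following lemmas are proved in Appendix C.

**Lemma 3.** *For all $i$ and $t$, the estimators $\hat h_{i,f}^t$ and $\hat h_{i,z}^t$ have $L^2$ error at most $\eta$. Moreover,*
$$\|z_i^t-y_i^*(x_t)\|_{L^2}\le2\kappa^2\eta,\qquad\|P_i^{t+1}-P_i^t\|_{L^2}\le4\kappa^2\eta.$$

**Lemma 4.** *If $\hat h_{i,f}^t$ and $z_i^t$ have $L^2$ error $\mathcal O(\varepsilon)$ for all $t$, then $\|\hat h_{i,x}^t-\nabla\phi_i(x_t)\|_{L^2}\le C\varepsilon$ for all $t$.*

**Lemma 5.** *For admissible $\psi$, the instance (6) satisfies Assumptions 1 and 2 and has coercive objectives. If $\psi$ also has sign $\varsigma$, then $\|\nabla\Phi(s,u)\|\le4\varepsilon$ implies $\varsigma u<0$.*

**Lemma 6.** *Let $n\ge16$ and $0<b\le\frac18$, and let $Q_\pm$ be uniform on $\{a\in[-1,1]^n:\sum_ja_j=\pm nb\}$. Condition on any values of at most $n/8-1$ coordinates. Then the conditional laws of any further coordinate under $Q_+$ and $Q_-$ have Kullback–Leibler divergence at most $Cb^2$, for an absolute constant $C$.*

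### B.2 PROOF OF THEOREM 1

*Proof.* Let $\mathcal G(F,h):=\sum_i\mathrm{softmax}_i\big((w_jF_j/\tau)_j\big)w_ih_i$. The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence, whenever $\|h_i'\|\le L$ for all $i$,
$$\|\mathcal G(F,h)-\mathcal G(F',h')\|\le\sum_iw_i\|h_i-h_i'\|+\frac{2L}\tau\sum_iw_i|F_i-F_i'|.\tag{7}$$
By (7) and (F1), $\Phi$ is $(C/\tau)$-smooth. Let $e_t:=\hat h_x^t-\nabla\Phi(x_t)$. Since $\sum_iw_i=1$, inequality (7) and Lemmas 2–4 give
$$\|e_t\|_{L^2}\le C\varepsilon+C\eta/\tau\le C\varepsilon.$$

By smoothness, each step satisfies
$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|\hat h_x^t\|+\eta\|e_t\|+C\eta^2/\tau.$$
Summing over $t$ yields, on every sample path,
$$A:=\frac1T\sum_{t<T}\|\hat h_x^t\|\le\frac\Delta{T\eta}+C\varepsilon+\frac1T\sum_{t<T}\|e_t\|.$$
Thus $\|A\|_{L^2}\le C\varepsilon$. The output index $\hat t$ is uniform on the half with the smallest norms. Therefore $\|\hat h_x^{\hat t}\|\le2A$ and $\mathbb E\|e_{\hat t}\|^2\le\frac2T\sum_t\mathbb E\|e_t\|^2$. It follows that $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\varepsilon^2$.

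We now count the calls for one objective.

- Initialization takes $\mathcal O(\eta^{-2})$ calls, by (F2) on the ball of radius $D_0$ around $y_i^0$.
- Recursion (2) takes $\mathcal O(T/\eta)=\mathcal O(\tau^{-2}\varepsilon^{-3})$ calls at each level.
- Estimator (3) is computed at most $1+\tau T=\mathcal O(\varepsilon^{-2})$ times, with $\mathcal O(\varepsilon^{-2})$ lower-level calls each time.
- By Lemmas 1 and 2, the expected number of upper-level calls in (5) is at most
$$C\big(T+\varepsilon^{-4/3}\eta^{-2}+K^{-1/2}\varepsilon^{-2}\eta^{-2}\big)=\mathcal O(\mathcal N).$$

Samples are used twice in (2) and (3), and $k\le K$ times in (4). ∎

### B.3 PROOF OF COROLLARY 1

*Proof.* (i) As in Anonymous (2026), normalize the weights $p_iw_i$, whose sum is at least $c_w/m$. This gives $\min_\omega\|\sum_i\omega_i\nabla\phi_i\|\le(m/c_w)\|\nabla\Phi\|$. Apply Theorem 1 with $\varepsilon$ of order $\sqrt\epsilon/m$.

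(ii) Let $E(P;\xi):=f_i(P;\xi)-f_i(P)$. Integrating $\nabla E$ along a segment and applying Jensen's inequality gives
$$\mathbb E|E(P;\xi)-E(P';\xi)|^2\le\sigma^2\|P-P'\|^2,$$
as observed in Anonymous (2026, Lemma 7). Apply (2) to the sample values, with an initial batch of size $\lceil\nu^2/\eta^2\rceil$, and call the result $\hat V_i^t$. Inequality (8) below holds for its error with $(\sigma,L)$ replaced by $(\nu,\sigma)$. By Lemma 3 and induction, $\|\hat V_i^t-f_i(P_i^t)\|_{L^2}\le C\eta$.

Hence $c_i+\hat V_i^t-\hat V_i^0$ satisfies the error bound of Lemma 2 and can replace (5). Its cost is $\mathcal O(T/\eta)$ calls. ∎

### B.4 PROOF OF THEOREM 2

*Proof.* We use (6), with noise only in $\psi$. A sample is a random sequence $(a_j)_{j\in\mathbb Z}$ in $[-1,1]$. For a mesh $\delta\le1$, let $\psi'(\cdot;\xi)$ be the piecewise linear function with value $\delta a_j$ at $j\delta$, and let $\psi(0;\xi)=0$. Set $\psi:=\mathbb E\psi(\cdot;\xi)$.

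Every sample of $f_1$ is $3$-smooth, and the gradient variance is at most $\delta^2\le1$. Furthermore,
$$\psi(s;\xi)=\delta^2\sum_j\chi_j(s)a_j$$
with deterministic coefficients $|\chi_j(s)|\le1$. A gradient call depends on at most two of the $a_j$. We strengthen the oracle by revealing them.

**Reduction to testing.** Suppose we have two sample laws, indexed by $\varsigma=\pm1$, with the following properties.

1. The mean $\psi$ is admissible and has sign $\varsigma$.
2. The value variance is at most $1$ at every point.
3. Given any history, the two laws of a newly revealed coefficient have divergence at most $Cb^2$.

Consider an algorithm that solves both instances with at most $N$ expected upper-level calls. Stop it if it attempts more than $16N$ calls. By Markov's inequality, applied twice, it returns a point with $\|\nabla\Phi\|\le4\varepsilon$ with probability at least $7/8$. By Lemma 5, such a point identifies $\varsigma$.

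The two laws of the stopped transcript, including the algorithm's randomness, therefore have total variation distance at least $3/4$. By Pinsker's inequality, their divergence is at least $9/8$. By the chain rule, it is at most $32N\cdot Cb^2$. Hence $N=\Omega(b^{-2})$. We give two constructions.

**Arbitrary reuse.** Let $n=2\lceil R^{4/3}\rceil$, $\delta=R/n$ and $b=2\theta/\delta$. Then $\delta\ge R^{-1/3}/4$, so $b\le8\theta R^{1/3}\le\frac18$. Put $\Lambda(t):=\max\{0,1-|2t-1|\}$. For $0<j<n$, let the $a_j$ be independent signs with means $\varsigma b\Lambda(j/n)$. Set all other $a_j$ to zero.

Since $n$ is even, $\psi'(s)=2\varsigma\theta\Lambda(s/R)$. Thus $|\psi'|\le2\theta\le\varepsilon$ and $\psi(s)=\varsigma\theta R$ for $s\ge R$, which proves property 1. The value variance is at most $n\delta^4=R^4/n^3\le1$, which is property 2. Property 3 follows from independence, because signs with means $\pm b'$, where $|b'|\le b\le\frac18$, have divergence at most $Cb^2$.

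On $[0,R]$ we have $|\psi''|\le4\theta/R\le1/(12R^2)\le H''$ almost everywhere, and $\psi'$ vanishes elsewhere. Hence both objectives are convex. For every $K$, we obtain
$$N=\Omega(\theta^{-2}R^{-2/3})=\Omega(\tau^{-2}\varepsilon^{-10/3}).$$

**Reuse $K\le\varepsilon^{-4/3}$.** Let $n=16K$, $\delta=n^{-1/4}$ and $b=\theta/\delta=2\theta K^{1/4}\le\frac18$. Draw $(a_1,\dots,a_n)$ from the law $Q_\varsigma$ of Lemma 6, and extend it $n$-periodically. By exchangeability, $\mathbb Ea_j=\varsigma b$. Hence $\psi(s)=\varsigma\theta s$, which gives property 1 and convexity.

The increment of $\psi(\cdot;\xi)$ over a period is the constant $\varsigma nb\delta^2$. It therefore suffices to check property 2 for $s\in[0,n\delta]$. There $\psi(s;\xi)=\delta^2\sum_{j=1}^n\chi_ja_j$ with $\chi_j\in[0,1]$. Exchangeable variables with a constant sum have nonpositive covariances, so the variance is at most $n\delta^4=1$.

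At most $2K=n/8$ of the $n$ coefficients of any sample are ever revealed. Given the history, the samples remain independent, and each has its original law conditioned on its revealed coordinates. Lemma 6 thus gives property 3. We obtain
$$N=\Omega(\theta^{-2}K^{-1/2})=\Omega(\tau^{-2}\varepsilon^{-4}K^{-1/2}).$$
Together, the two bounds give $N=\Omega(\mathcal N)$. ∎

### B.5 PROOF OF COROLLARY 2

*Proof.* For the upper bound, use rule (a) on every chord. No other part of the proof of Theorem 1 uses $\nu$. By Lemmas 1 and 2, recursion (5) then costs $\mathcal O(T+\varepsilon^{-2}\eta^{-2})$ calls.

For the lower bound, take $\delta=1$ in Section B.4, and let all $a_j$ equal a single random sign with mean $\varsigma\theta$. Properties 1 and 3 hold with $b=\theta$, and property 2 is no longer required. Hence $N=\Omega(\theta^{-2})$. ∎

### B.6 PROOF OF THEOREM 3

*Proof.* **Upper bounds.** Use the exact gradient for $\hat h_{i,z}^t$. The proof of Lemma 3 then gives its two displayed bounds on every path.

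Let $M$ be the largest power of two with $M\le\tau^{-1/2}$. Apply (5) and evaluate $\nabla f_i(P_i^{t'})$ only at multiples $t'$ of $M$. This is consistent, since $t'^-$ is again a multiple of $M$. For $t'\le t<t'+M$, set
$$\hat h_{i,f}^t=\nabla f_i(P_i^{t'}),\qquad\hat F_i^t=\hat F_i^{t'}+\big\langle\nabla f_i(P_i^{t'}),P_i^t-P_i^{t'}\big\rangle.$$
Since $\|P_i^t-P_i^{t'}\|\le C\sqrt\tau\,\varepsilon$, the additional errors are at most $C\varepsilon$ and $C\tau\varepsilon^2\le C\eta$, respectively. The convergence proof in Section B.2 therefore applies.

In (4), take $J=B=1$. With uniform nodes, the variance is at most $L^2\ell^4/k^3$, so $k=\lceil(L\ell^2/\gamma)^{2/3}\rceil$ suffices. By Lemma 2, the number of upper-level calls per objective is
$$\mathcal O(T/M+\varepsilon^{-4/3}\eta^{-2/3})=\mathcal O(\tau^{-2/3}\varepsilon^{-2}).$$

For a deterministic algorithm, use midpoints as nodes and return the iterate with the smallest $\|\hat h_x^t\|$. The quadrature error is at most $L\ell^2/k$, so $k=\lceil L\ell^2/\gamma\rceil$ suffices. The proof of Lemma 2 does not use unbiasedness, and all errors are now deterministic. The cost is $\mathcal O(T/M+\varepsilon^{-2}\eta^{-1})=\mathcal O(\tau^{-1}\varepsilon^{-3})$.

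**Lower bounds.** Split $[0,R]$ into $n$ cells of length $\delta=R/n$, and take $a\in\{-1,0,1\}^n$. On cell $j$, let $\psi'$ be $a_j$ times the symmetric tent of height $\min\{\delta/2,\varepsilon\}$. Let $\psi'=0$ elsewhere and $\psi(0)=0$. Then $\psi$ is admissible, and a call depends on at most one $a_j$. For $s\ge R$,
$$\psi(s)=I_n\sum_ja_j,\qquad I_n:=\min\Big\{\frac{R^2}{4n^2},\frac1{40n}\Big\}.$$

Suppose a deterministic algorithm uses at most $N$ calls, where $N$ is an integer with $1\le N\le R^2/(1024\tau\varepsilon)$. Take $n=2N$ and run it on $a=0$. At least $N$ coefficients remain unread. Setting all of them to $\varsigma$ leaves the run unchanged. It also gives $\psi$ the sign $\varsigma$, because
$$NI_n=\min\Big\{\frac{R^2}{16N},\frac1{80}\Big\}\ge64\tau\varepsilon.$$
By Lemma 5, the output fails for one of the two signs. Hence $\Omega(\tau^{-1}\varepsilon^{-3})$ calls are needed.

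For randomized algorithms, let $n=\lfloor c\,\tau^{-2/3}\varepsilon^{-2}\rfloor$, where the absolute constant $c$ is small enough that $\sqrt n\,I_n\ge640\tau\varepsilon$. Draw the $a_j$ as independent uniform signs, and let $S$ be their sum. If $|S|\ge\sqrt n/10$, then $\psi$ has the sign of $S$. By the central limit theorem, this event has probability at least $9/10$ for large $n$. As in Section B.4, an algorithm stopped after $16N$ calls therefore guesses the sign of $S$ with probability at least $\frac78-\frac1{10}>\frac34$.

Suppose $16N\le\lfloor n/400\rfloor$. We may assume that exactly $\lfloor n/400\rfloor$ distinct signs are read. Let $S_1$ be their sum and $S_2:=S-S_1$. The signs read are independent and uniform, and $S_2$ is symmetric and independent of the transcript. The guess is thus correct with probability at most $\frac12+\mathbb P(|S_2|\le|S_1|)$. As $n\to\infty$, this tends to
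$$\frac12+\frac2\pi\arctan\big(399^{-1/2}\big)<0.54.$$
For small $\varepsilon$ this is a contradiction, so $N=\Omega(n)$. ∎

## C PROOF OF THE AUXILIARY LEMMAS

We drop the index $i$ throughout.

### C.1 PROOF OF LEMMA 1

*Proof.* The estimator is unbiased because the gradients are unbiased and the nodes are uniform. For an $L$-smooth function, the quantity $\delta\langle\nabla f(U),e\rangle$ varies by at most $L\delta^2$ as $U$ ranges over a cell.

Under rule (a), $\delta\le1$ and the terms of (4) are independent. Conditioning on the node shows that each term has variance at most $\sigma^2\delta^2+L^2\delta^4$. The total is at most $(\sigma^2+L^2)\ell^2/J\le\gamma^2$. The cost is $J\le C(1+\ell^2\gamma^{-2})$, and $\ell^2\le\ell^{4/3}$ when $\ell<1$.

Under rule (b), condition instead on the sample $\xi_j$. The sum over block $j$ has conditional variance at most $L^2k\delta^4$. Its conditional mean is the difference of $f(\cdot;\xi_j)$ between the endpoints of the block, which has variance at most $4\nu^2$. Since $J\ge\ell k^{-3/4}$, we have $k\delta^4\le1$. The variance of the average is therefore at most $(4\nu^2+L^2)J/B\le\gamma^2$.

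Since $\ell\ge1$, we have $k\le2\ell^{4/3}$. Hence $\ell k^{-3/4}\ge\frac12$ and $J\le2\ell k^{-3/4}$. The cost is
$$BJk\le CJ^2k\gamma^{-2}\le C\ell^2k^{-1/2}\gamma^{-2}\le C\big(\ell^{4/3}+K^{-1/2}\ell^2\big)\gamma^{-2}.\qquad∎$$

### C.2 PROOF OF LEMMA 2

*Proof.* The chain $t,t^-,(t^-)^-,\dots,0$ removes the nonzero binary digits of $t$ one at a time. It therefore meets each level $v$ at most once. By Lemma 1, applied conditionally on the endpoints, the increment at time $t$ has $L^2$ error at most $\gamma_t$. The triangle inequality gives
$$\big\|\hat F^t-c-f(P^t)+f(P^0)\big\|_{L^2}\le\eta\sum_{j\ge1}2^{-j/12}\le C\eta.$$
For every $t$, including $t=0$, Assumption 1 and Lemma 3 give $\|f(P^t)-\phi(x_t)\|_{L^2}\le2L\kappa^2\eta$. Since $c=\phi(x_0)-r$, the first claim follows.

Now fix a level $v$ and let $\rho:=2^v/T$. At most $1/\rho$ times $t$ have $v(t)=v$. For each of them, Lemma 3 gives $\|\ell_t\|_{L^2}\le4\kappa^22^v\eta\le C\rho/\varepsilon$. Since $\alpha\le2$, this level contributes at most
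$$C\rho^{-1}(\rho/\varepsilon)^\alpha(\eta\rho^{1/12})^{-\beta}\le C\rho^{1/6}\varepsilon^{-\alpha}\eta^{-\beta}.$$
Summing over $\rho\in\{\frac12,\frac14,\dots\}$ proves the second claim. ∎

### C.3 PROOF OF LEMMA 3

*Proof.* Let $e^t$ be the error of either estimator in (2), and let $\bar E$ be the centered noise of the batch at time $t+1$. Then
$$e^{t+1}=(1-\eta)e^t+\eta\bar E(P^{t+1})+(1-\eta)\big[\bar E(P^{t+1})-\bar E(P^t)\big].$$
The last two terms have conditional mean zero, so
$$\mathbb E\|e^{t+1}\|^2\le(1-\eta)\mathbb E\|e^t\|^2+\frac2{B_0}\Big(\eta^2\sigma^2+L^2\,\mathbb E\|P^{t+1}-P^t\|^2\Big).\tag{8}$$

Let $d_t:=\|z^t-y^*(x_t)\|_{L^2}$. We show by induction that $\|e^t\|_{L^2}\le\eta$ and $d_t\le2\kappa^2\eta$. Both bounds hold at $t=0$. Suppose they hold at time $t$. Since $\|\nabla_yg(P^t)\|\le L\|z^t-y^*(x_t)\|$,
$$\|P^{t+1}-P^t\|_{L^2}\le\eta+d_t+\eta/L\le4\kappa^2\eta.$$
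By the choice of $B_0$, inequality (8) gives $\mathbb E\|e^{t+1}\|^2\le(1-\eta)\eta^2+\eta^3=\eta^2$.

The map $y\mapsto y-\nabla_yg(x_t,y)/L$ is a $(1-1/\kappa)$-contraction that fixes $y^*(x_t)$. Together with (F1), this gives
$$d_{t+1}\le(1-1/\kappa)d_t+\eta/L+\kappa\eta\le2\kappa^2\eta.\qquad∎$$

### C.4 PROOF OF LEMMA 4

*Proof.* First let $t$ be a time at which (3) is computed. Write $x=x_t$, $z=z^t$ and $y^*=y^*(x)$. Let $G_{yy}$ and $G_{xy}$ be the Hessian blocks of $g$ at $(x,y^*)$, and let $v^*:=-G_{yy}^{-1}\nabla_yf(x,y^*)$. By (F1), $\nabla\phi(x)=\nabla_xf(x,y^*)+G_{xy}v^*$.

Projecting $q_y$ does not increase its error, so $\|(q_x,q_y)-\nabla f(x,y^*)\|_{L^2}\le C\varepsilon$. Let $\bar D(v):=\mathbb E_\zeta D(v;\zeta)$. For $\|v\|\le\kappa$, the Lipschitz continuity of the Hessian gives
$$\|\bar D(v)-(G_{xy}v,G_{yy}v)\|\le L\kappa\big(\|z-y^*\|+\varepsilon\kappa\big).\tag{9}$$

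The map $v\mapsto q_y+\bar D_y(v)$ is the gradient of a $\mu$-strongly convex function, and it equals $q_y$ at $v=0$. Its zero $\bar v$ therefore satisfies $\|\bar v\|\le L/\mu=\kappa$. By (9),
$$\mu\|\bar v-v^*\|\le\|G_{yy}(\bar v-v^*)\|\le\|q_y-\nabla_yf(x,y^*)\|+L\kappa\big(\|z-y^*\|+\varepsilon\kappa\big).$$
Hence $\|\bar v-v^*\|_{L^2}\le C\varepsilon$.

Sample smoothness gives $\|D(v;\zeta)\|\le L\kappa$ on the ball. By (F2), the last SGD iterate satisfies $\|v-\bar v\|_{L^2}\le C\varepsilon$. The average in (3) is within $L\kappa\varepsilon$ of $\bar D_x(v)$ in $L^2$. Combining these bounds with (9) proves the claim at time $t$.

Before the next recomputation, $x$ moves by at most $\eta/\tau=\varepsilon$. By (F1), this adds at most $C\varepsilon$ to the error. ∎

### C.5 PROOF OF LEMMA 5

*Proof.* Here $\phi_i=f_i$. Both functions are $3$-smooth and have gradient norm at most $4$. They are coercive because $H(s)\ge20\varepsilon|s|-2$, $|\psi(s)|\le\varepsilon|s|$, and $2\sqrt{1+u^2}\pm u\ge|u|$. Moreover, $\Phi\ge\phi_2/2\ge0$ and $\Phi(0)=(\sqrt5+2)/2+\tau\log2\le3$. Assumption 2 is immediate.

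By (1),
$$\partial_s\Phi=\tfrac12\big(H'(s)+p_1\psi'(s)\big),\qquad\partial_u\Phi=\frac u{\sqrt{1+u^2}}+\frac12\tanh\frac{2u+\psi(s)}{4\tau}.$$
If $s\le R$, then $H'(s)\le-1/(\sqrt2R)\le-14\varepsilon$, so $\partial_s\Phi<-4\varepsilon$. If $s>R$ and $\varsigma u\ge0$, then $\varsigma\,\partial_u\Phi\ge\frac12\tanh(16\varepsilon)>4\varepsilon$. ∎

### C.6 PROOF OF LEMMA 6

*Proof.* Let $\varrho_q$ be the density of a sum of $q$ independent uniform variables on $[-1,1]$. We first show that
$$|(\log\varrho_q)''(y)|\le C/q\qquad\text{for }q\ge4\text{ and }|y|\le q/2.\tag{10}$$

Let $\pi_\lambda$ be the density proportional to $e^{\lambda a}$ on $[-1,1]$. Its mean is odd and continuous in $\lambda$, and equals $\coth2-\frac12>\frac12$ at $\lambda=2$. We can therefore choose $|\lambda|\le2$ so that the mean is $y/q$. The $q$-fold convolution $\tilde\varrho$ of $\pi_\lambda$ is proportional to $e^{\lambda\,\cdot}\varrho_q$. Thus $(\log\tilde\varrho)''=(\log\varrho_q)''$.

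The density $\tilde\varrho$ is log-concave, with mean $y$ and variance at most $q$. Jensen's inequality and the Gaussian maximum entropy bound give
$$\log\tilde\varrho(y)\ge\int\tilde\varrho\log\tilde\varrho\ge-\tfrac12\log(2\pi eq).$$

Let $\hat\pi_\lambda$ be the characteristic function of $\pi_\lambda$. Since $\pi_\lambda$ is at least $e^{-4}$ times the uniform density,
$$|\hat\pi_\lambda(t)|\le1-e^{-4}\big(1-|\sin t/t|\big).$$
Integration by parts also gives $|\hat\pi_\lambda(t)|\le C/|t|$. Using the first bound for bounded $t$ and the second for large $t$, we obtain $|\hat\pi_\lambda(t)|\le(1+ct^2)^{-1/2}$ for an absolute $c>0$. Bernoulli's inequality then gives $|\hat\pi_\lambda(t)|^q\le(1+cqt^2/4)^{-2}$. By Fourier inversion,
$$|\tilde\varrho^{(j)}(y)|\le\int|t|^j(1+cqt^2/4)^{-2}\,dt\le Cq^{-(j+1)/2},\qquad j=1,2.$$
Substituting these bounds into $(\log\tilde\varrho)''=\tilde\varrho''/\tilde\varrho-(\tilde\varrho'/\tilde\varrho)^2$ proves (10).

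Now suppose that $k\le n/8-1$ coordinates are fixed and have sum $S$. Let $q:=n-k-1\ge7n/8$. Under $Q_\pm$, a further coordinate has density on $[-1,1]$ proportional to $a\mapsto\varrho_q(\pm nb-S-a)$. These arguments have absolute value at most $n/4\le q/2$.

By (10), the log-likelihood ratio $Z(a)$ of the two densities satisfies $|Z'(a)|\le2nb\cdot C/q\le Cb$. Hence $Z$ takes values in an interval of length $\omega\le Cb$. Hoeffding's lemma gives
$$1=\mathbb E_+e^{-Z}\le\exp\big(-\mathbb E_+Z+\omega^2/8\big).$$
The divergence $\mathbb E_+Z$ is therefore at most $\omega^2/8\le Cb^2$. ∎
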